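# Marginal Productivity Indices for Admission Control with Delay: Indexability for Two Periods and Counterexamples for Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control of Bernoulli arrivals to a queue with a geometric server, convex nondecreasing holding costs and discounting, when the queue length is observed $d$ periods late. Jacko and Niño-Mora (2008) established indexability for $d=1$, computed the marginal productivity indices in linear time, and suggested that larger delays could be handled too. We determine how far indexability extends. For $d=2$ the problem is indexable for every buffer size $I\ge2$, including an infinite buffer under a summability condition on the costs. If the arrival probability is below one, all indices of a finite buffer can be computed in $O(I)$ arithmetic operations, and their vanishing-discount limits solve the time-average problem. For every $d\ge3$ and every $I\ge d+1$ there are instances that are not indexable. With an infinite buffer, indexability holds for every delay if the gatekeeper sees past arrivals without delay.

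**Keywords:** admission control, delayed information, indexability, restless bandits, marginal productivity index

## 1 Introduction

This paper asks how old the information about a queue can be before optimal admission control ceases to have an index form. An index solves the admission problem for all rejection costs at once. It also gives a routing heuristic for parallel queues, in which a job is sent to a queue of lowest index. Both uses require that the index exist, and in communication networks the feedback delay often exceeds one period.

### 1.1 Model Description

A queue has room for $I$ jobs, $2\le I\le\infty$, and holds $X_t$ jobs at the start of period $t$. A gatekeeper opens the gate ($u_t=1$) or shuts it ($u_t=0$). A job then arrives with probability $0<\lambda\le1$, and is admitted if the gate is open and $X_t<I$. At the end of the period a job in service leaves with probability $0<\mu<1$. Thus
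$$X_{t+1}=\big(\min\{X_t+u_tA_t,\,I\}-B_t\big)^+, \tag{1}$$
where the $A_t$ and $B_t$ are independent Bernoulli variables with means $\lambda$ and $\mu$. We write $q=1-\lambda$ and $m=1-\mu$.

When choosing $u_t$, the gatekeeper knows all earlier actions but knows the queue lengths only up to $X_{t-d}$, where $d\ge1$. For $d=1$ this is the single-queue model of Jacko and Niño-Mora (2008), whose action variable is $1-u_t$.

### 1.2 Performance Objectives

Holding $x$ jobs costs $c(x)$ per period, where $c$ is convex and nondecreasing. Each job that is rejected or blocked costs $\nu\in\mathbb R$. Let $0<\beta<1$, and let $M_t$ be the number of admissions in periods $0,\dots,t$. Up to a term independent of the policy, the expected discounted cost is
$$\mathbb E\sum_{t\ge0}\beta^tc(X_t)-\nu(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tM_t . \tag{2}$$
The coefficient of $-\nu$ is the expected discounted number of admissions. If $I=\infty$, we assume $\sum_x\beta^x|c(x)|<\infty$. The objective is (2) except in subsection 4.3, which treats the time-average cost.

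### 1.3 Index Policies

The problem is *indexable* if each information state $s$ has a number $\nu^*(s)$ such that shutting is optimal in $s$ when $\nu\le\nu^*(s)$ and opening is optimal when $\nu\ge\nu^*(s)$. This number is the *marginal productivity index* (Whittle, 1988; Niño-Mora, 2002).

The closest earlier work is Jacko and Niño-Mora (2008). They establish indexability for $d=1$ through partial conservation laws, using the bi-threshold policies of Altman and Nain (1992) and Kuri and Kumar (1995), and give an $O(I)$ algorithm. For longer delays, Altman and Stidham (1995) and Kuri and Kumar (1997) study threshold structure at fixed costs. Indexability concerns instead how the optimal policy moves with $\nu$.

Indexability has also been studied under other forms of stale information. Caro and Yoo (2010) consider classical bandit arms with delayed responses. Chadaga and Modiano (2026) consider queues that are observed only when selected. Neither model includes (1) with delayed observation.

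### 1.4 Contributions

(i) For $d=2$ the problem is always indexable. If $\lambda<1$, we determine the order of the indices up to certain pairs and compute those of the first $n$ queue lengths in $O(n)$ operations (Theorem 1). For $\lambda<1$ and a finite buffer, the index policy extends to the time-average criterion (Corollary 1).

(ii) For every $d\ge3$ and $I\ge d+1$, some instance is not indexable (Theorem 2). Hence the model is indexable for all parameter values exactly when $d\le2$.

(iii) With an infinite buffer, the problem is indexable for every $d$ if past arrivals are seen without delay. This covers the original model when $\lambda=1$ (Theorem 3).

For (i) we do not verify the conservation-law conditions. We show that the states fall into ordered layers of at most two, and that this order alone forces indexability.

## 2 MDP Formulation

Following Brooks and Leondes (1972), we use the augmented state $s=(x,w)$, where $x=X_{t-d}$ and $w=w_1\cdots w_d=u_{t-d}\cdots u_{t-1}$. Let $|w|=\sum_iw_i$. Action $u$ leads to $(x',w_2\cdots w_du)$, where $x'$ results from $x$ by one step of (1) under action $w_1$.

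As in Jacko and Niño-Mora (2008), costs are charged when the period in question becomes the observed one. The one-period cost is then $c(x)-\nu\lambda w_1\mathbf 1\{x<I\}$. This changes (2) only by a positive factor and a term independent of the policy. At $x=I$ the bit $w_1$ has no effect, so we identify states that differ only in it.

Let $\delta_\nu(s)$ be the cost of opening in $s$ minus the cost of shutting, both followed by optimal control. It is continuous in $\nu$.

**Lemma 1.**

(i) *$\delta_\nu(s)>0$ for $\nu<0$, and also for $\nu=0$ if $c$ is strictly increasing.*

(ii) *$\delta_\nu(s)<0$ for all large $\nu$. If $\delta_\nu<0$ in every state, the same holds for all larger $\nu$.*

(iii) *The problem is indexable if and only if there are no $s$ and $\nu<\nu'$ with $\delta_\nu(s)<0<\delta_{\nu'}(s)$.*

*Proof.* (i) Never opening minimizes queue lengths and admissions on every path. With positive probability, an opening admits a job that is still present one period later.

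(ii) Always opening maximizes queue lengths and cumulative departures on every path, and hence maximizes every $M_t$. A policy that starts by shutting loses at least $(1-\beta)\lambda\mu$ discounted admissions, because $X_0<I$ with probability at least $\mu$. Discounted holding costs from $s$ are bounded over all policies. Both claims follow from (2).

(iii) Such a pair contradicts the definition. If there is none, $\sup\{\nu:\delta_\nu(s)>0\}$ is finite by (i) and (ii), and is an index. □

## 3 Restless Bandit Indexation

We identify a stationary policy with the set $O$ of states in which it opens. Compare opening with shutting in $s$ when both are followed by $O$. The difference in cost has the form $C^O(s)-\nu W^O(s)$. Here $C^O$ is the marginal holding cost, and $W^O$ is the marginal work, which does not depend on $c$.

### 3.1 Exploiting a Layered Order

Write $s\prec s'$ if, for every $\nu$,
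$$\delta_\nu(s)\ge0\ \Longrightarrow\ \delta_\nu(s')>0 .$$
This relation is transitive. A *layering* is a partition of the states into sets $\mathcal L_1,\dots,\mathcal L_p$ of one or two states each, such that $s\prec s'$ whenever $s$ lies in an earlier layer than $s'$. Put $O_k=\mathcal L_1\cup\dots\cup\mathcal L_k$ and $O_0=\emptyset$, and define
$$\begin{aligned}
\overline\nu_k&=\min\{C^{O_k}(s)/W^{O_k}(s):\ s\in\mathcal L_{k+1},\ W^{O_k}(s)>0\},&&k<p,\\
\underline\nu_k&=\max\{C^{O_k}(s)/W^{O_k}(s):\ s\in\mathcal L_{k},\ W^{O_k}(s)>0\},&&k>0.
\end{aligned}\tag{3}$$

Indexability has been deduced from threshold optimality in other models, for example by Mate et al. (2020). The version we need allows pairs of incomparable states.

**Proposition 1.** *Let $I<\infty$ and suppose that a layering exists. Then the problem is indexable, the sets in (3) are nonempty, and $\overline\nu_0\le\underline\nu_1<\overline\nu_1\le\dots\le\underline\nu_p$. In $\mathcal L_k$, a state attaining the minimum $\overline\nu_{k-1}$ has index $\overline\nu_{k-1}$, and the other state, if any, has index $\underline\nu_k$.*

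*Proof.* Let $T_k$ be the set of $\nu$ at which $O_k$ is optimal from every state. Equivalently, $\delta_\nu\le0$ on $O_k$ and $\delta_\nu\ge0$ elsewhere. The optimal cost is concave in $\nu$ and the cost of $O_k$ is affine, so $T_k$ is closed and convex. Its complement is the union of the open sets
$$E_k^-=\{\nu:\delta_\nu(s)>0\text{ for some }s\in O_k\},\qquad E_k^+=\{\nu:\delta_\nu(s)<0\text{ for some }s\notin O_k\},$$
which are disjoint by the layering. Lemma 1 and connectedness now show that $T_k$ is a nonempty interval with endpoints $l_k\le r_k$, that $E_k^-=(-\infty,l_k)$, and that $E_k^+=(r_k,\infty)$. Here $l_0=-\infty$ and $r_p=\infty$.

At a finite $l_k$, $\delta$ vanishes in some state of $O_k$. By the layering this state lies in $\mathcal L_k$, and $\delta>0$ off $O_k$. Likewise, at a finite $r_k$, $\delta$ vanishes in a state of $\mathcal L_{k+1}$, and $\delta<0$ on $O_k$. Hence $l_k<r_k$.

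On $T_k$ we have $\delta_\nu=C^{O_k}-\nu W^{O_k}$. A state of $\mathcal L_{k+1}$ with $\delta_{r_k}=0$ has $\delta>0$ at $l_k$ (or at negative $\nu$, if $k=0$), so its marginal work is positive. As $\delta_{r_k}\ge0$ on $\mathcal L_{k+1}$, this gives $r_k=\overline\nu_k$. Symmetrically, $l_k=\underline\nu_k$. The state in which $\delta$ vanishes at $l_k$ has $\delta<0$ just to the right of $l_k$, so $r_{k-1}\le l_k$.

On $\mathcal L_k$ we have $\delta_\nu\ge0$ for $\nu\le r_{k-1}$ and $\delta_\nu\le0$ for $\nu\ge l_k$. If $r_{k-1}=l_k$, we are done. Otherwise each $\nu\in(r_{k-1},l_k)$ lies in $E^+_{k-1}\cap E^-_k$, and the layering forces $\mathcal L_k$ to contain one state with $\delta_\nu<0$ and one with $\delta_\nu>0$. By continuity these signs are constant on the interval. The first state therefore has index $r_{k-1}$ and the second has index $l_k$. The second does not attain the minimum $\overline\nu_{k-1}$, since otherwise $\delta_{r_{k-1}}$ would vanish on all of $\mathcal L_k$ and $r_{k-1}$ would lie in $T_k$. □

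### 3.2 Postulated Layers

Let $d=2$. The first layers depend on the parameters:
$$\begin{array}{ll}
\{(0,00)\},\ \{(0,01),(0,10)\},\ \{(0,11),(1,00)\}&\text{if }\lambda+\mu<1,\\[2pt]
\{(0,00)\},\ \{(0,10)\},\ \{(0,01),(1,00)\},\ \{(0,11)\}&\text{if }\lambda+\mu\ge1 .
\end{array}\tag{4}$$
They are followed, for $x=1,\dots,I-1$ in turn, by
$$\{(x,01)\},\quad\{(x,10)\},\quad\{(x,11),(x+1,00)\}. \tag{5}$$
If $I<\infty$, the last layer is $\{(I,01)\}$.

**Proposition 2.** *Let $d=2$, $I<\infty$ and $\lambda<1$, and let $c$ be strictly increasing and strictly convex. Then these sets form a layering.*

The proof is in Appendix A.

## 4 Results for a Two-Period Delay

**Theorem 1.** *Let $d=2$ and $2\le I\le\infty$, under the assumptions of subsections 1.1 and 1.2.*

(i) *The problem is indexable.*

(ii) *If $\lambda<1$, indices are given by (3) and the assignment in Proposition 1, applied to the layers of subsection 3.2. They are nondecreasing from layer to layer.*

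(iii) *If $\lambda<1$, the indices of all states with $x\le n$ can be computed in $O(n)$ arithmetic operations.*

*Proof of (i) and (ii) for $I<\infty$.* Let $\lambda<1$. Propositions 1 and 2 apply to the cost $c(x)+\varepsilon x^2$. As $\varepsilon\downarrow0$, the marginal works stay fixed while $C^O$ and $\delta_\nu$ converge. Hence the numbers (3) converge. Along a subsequence the assignment within each layer is constant, and the inequalities defining an index pass to the limit.

If in the limit both states of $\mathcal L_k$ attain $\overline\nu_{k-1}$, then $\delta$ vanishes on $\mathcal L_k$ at that value. So $O_k$ is optimal there, $\underline\nu_k=\overline\nu_{k-1}$, and the assignment is immaterial.

The case $\lambda=1$ of (i) follows from Lemma 1(iii), since $\delta_\nu$ is continuous in $\lambda$. □

The next two subsections complete the proof.

### 4.1 A Fast Algorithm for the Indices

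It suffices to evaluate each expression in (3) in a bounded number of operations, after a precomputation of linear cost. We use level-by-level elimination, as in Gaver, Jacobs and Latouche (1984).

Call the states with a given $x$ a *level*. Let $Q_x^-,Q_x^0,Q_x^+$ be the transition matrices, with the gate open, from level $x<I$ to levels $x-1,x,x+1$, where $Q_0^-=0$. Let $e_x$ be the vector of one-period costs on level $x$, stored as an affine function of $\nu$. Compute recursively
$$Y_x=(\mathrm{Id}-\beta Q_x^0-\beta Q_x^-G_{x-1})^{-1},\qquad G_x=\beta Y_xQ_x^+,\qquad h_x=Y_x(e_x+\beta Q_x^-h_{x-1}).$$
The inverses exist because each $G_x$ is a discounted first-passage matrix, hence substochastic. All matrices have order at most four. Under any policy that opens on levels $0,\dots,x$, the vectors of total costs on consecutive levels satisfy
$$v_x=h_x+G_xv_{x+1}. \tag{6}$$

Fix $k$, and let $\ell$ be the number of initial levels contained entirely in $O_k$. By (4) and (5), $O_k\cup\mathcal L_{k+1}$ has no state above level $\ell+1$, and $\mathcal L_k\cup\mathcal L_{k+1}$ has none below level $\ell-1$. So (3) needs the total costs of $O_k$ only on the set
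$$\{(x,w):\ x\ge\ell-2,\ x+|w|\le\ell+4\},$$
which has bounded size. The quantity $x+|w|$ can increase only when the gate is opened, and then by at most one. Hence $O_k$ leaves this set only towards level $\ell-3$, whose values are eliminated by (6). What remains is a linear system of bounded size. This proves Theorem 1(iii) for $I<\infty$. □

### 4.2 Infinite Buffer

Let $\lambda<1$. For fixed $k$, the calculation above does not involve $I$ once $I$ is large. So the index of each state is eventually constant in $I$. Also, $\delta_\nu(s)$ converges to its infinite-buffer value as $I\to\infty$, because the queue grows by at most one job per period and $\sum_x\beta^x|c(x)|<\infty$. Therefore (i)–(iii) hold for $I=\infty$. For $\lambda=1$, part (i) passes to the limit by Lemma 1(iii). This completes the proof of Theorem 1. □

### 4.3 Time-Average Criterion

**Corollary 1.** *Let $d=2$, $I<\infty$ and $\lambda<1$. The indices of Theorem 1(ii) have finite limits as $\beta\uparrow1$. For every $\nu$, opening exactly in the states whose limiting index is below $\nu$ minimizes the time-average cost.*

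*Proof.* By (3), each index is a rational function of $\beta$ for $\beta$ near 1. It lies between $0$ and the ratio $C/W$ of state $(I,01)$ under the always-open policy.

Couple the two queues compared in this ratio through common $A_t$ and $B_t$. They coalesce after a time with a geometric tail, so $C$ stays bounded. Their difference in cumulative admissions is nonnegative. It equals one forever if the first job is admitted and no other arrives before the queue empties. So $W$ stays bounded away from zero, and the limits are finite.

If $\nu$ is not one of the limits, the stated policy is discount optimal for all $\beta$ near 1, hence average optimal (Blackwell, 1962). The remaining $\nu$ follow by continuity from the left. □

## 5 Results for Longer Delays

### 5.1 Failure of Indexability

**Theorem 2.** *Let $d\ge3$ and $d+1\le I\le\infty$. There are $\lambda,\mu,\beta\in(0,1)$, a convex nondecreasing $c$, and $0<\nu<\nu'$ such that $\delta_\nu(s^*)<0<\delta_{\nu'}(s^*)$ in state $s^*=(0,1\cdots1)$. This instance is not indexable.*

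We work first with $\mu=0$ and perturb at the end. Call an opening a *trial*, and call it a *success* if a job arrives. A trial made at time $t$ is observed at time $t+d+1$. We may attach the independent outcomes to the trials in the order in which they are made.

Call an opening *safe* if $x+|w|\le d-1$, so that it cannot admit job number $d+1$. Define policy $\pi^0$ as follows:

- if $x\le d-3$, open whenever it is safe;
- if $x=d-2$, open whenever it is safe, unless $w=10\cdots0$;
- if $x\ge d-1$, shut.

Policy $\pi^1$ is the same, except that it also opens in $s^*$.

**Lemma 2.** *Let $\mu=0$. For some $\lambda,\beta\in(0,1)$, the expected discounted number of admissions from $s^*$ is strictly smaller under $\pi^1$ than under $\pi^0$.*

*Proof.* By letting $\beta\uparrow1$, it suffices to compare the expected total numbers of trials. Both policies stop when success number $d-1$ is observed. Counting the $d$ initial trials, the total is the serial number of that success, with mean $(d-1)/\lambda$, plus the number $Z\le d$ of later trials.

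View the pending trials as tokens on the residues modulo $d+1$. Under $\pi^0$ there are initially $d$ tokens on consecutive residues. Until $x$ reaches $d-2$, a token is reused at once when its trial fails and is discarded when it succeeds. Two tokens then remain.

- If they are not adjacent, the state $w=10\cdots0$ does not occur at level $d-2$. Both are reused until the next success, and $Z=1$.
- If they are adjacent, the policy makes two consecutive trials, waits for both outcomes, and repeats. Then $Z=1$ with probability $\lambda/(1-q^2)=1/(1+q)$, and $Z=0$ otherwise.

The numbers of rounds that the tokens need to succeed are independent and identically geometric, and the probability of a tie vanishes as $\lambda\downarrow0$. So the remaining pair is asymptotically uniform. It is adjacent with limiting probability $(d-1)/\binom d2=2/d$, and $\mathbb EZ\to1-1/d$.

Under $\pi^1$ the first observed success leads to state $(1,1\cdots1)$. With probability $q\to1$ the next observed trial is a failure. Its token is discarded too, since opening is still unsafe. This leaves $d-1$ tokens on consecutive residues, after which $\pi^1$ acts like $\pi^0$. The last pair is now adjacent with limiting probability $2/(d-1)$. Thus $\mathbb EZ\to1-1/(d-1)<1-1/d$. □

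**Lemma 3.** *Let $\mu=0$ and $\lambda,\beta\in(0,1)$. There are $\nu_0>0$ and a convex nondecreasing $c$ of at most linear growth such that $\pi^0$ and $\pi^1$ are both optimal at $\nu_0$. For $\nu$ near $\nu_0$, their common action is optimal in every state other than $s^*$.*

*Proof.* Since no job leaves, minimizing (2) amounts to maximizing discounted rewards, where admitting job number $j$ earns
$$f_j=\nu-\frac{\beta}{1-\beta}\big(c(j)-c(j-1)\big).$$
We credit the expected reward of each trial at the time it is made. Every nonincreasing sequence $(f_j)$ arises from a convex nondecreasing $c$ with $\nu_0=f_1$. We take
$$f_1\ge H,\quad f_j=H\ \ (2\le j\le d-2),\quad f_{d-1}=1,\quad f_d=-\gamma,\quad f_j=-\Gamma\ \ (j>d),$$
with $H\ge1$ and $\Gamma\ge\gamma>0$ to be chosen. For $x\ge d-1$ all remaining $f_j$ are negative, so shutting is optimal, also for $\nu$ near $\nu_0$. In Steps 1 and 2 we allow only safe openings.

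*Step 1: $x=d-2$.* Measure rewards in units of $\lambda$. Opening earns $1$ if $|w|=0$, and earns $\rho=q-\lambda\gamma$ if $|w|=1$. Let $U_0$ be the value of $\pi^0$ with no pending trial, and $U_j$ its value with a single pending trial made $j$ periods ago. Then
$$U_0=1+\beta U_1,\qquad U_d=\beta qU_0,\qquad U_j=\rho+\beta^{d+1-j}q\,U_{d+1-j}\quad(1\le j<d).$$
In particular, $U_1=(\rho+\beta^{d+1}q^2)/(1-\beta^{d+2}q^2)$. The gain from opening at age $d$ is
$$\rho+\beta qU_1-U_d=\rho-\beta q+\beta q(1-\beta)U_1 .$$
It is strictly increasing in $\rho$, negative at $\rho=0$ and positive at $\rho=\beta q$. Let $\rho^*$ be its root.

At $\rho^*$ the equation for $U_j$ holds also for $j=d$, so
$$U_j=\rho^*\,\frac{1+\beta^{d+1-j}q}{1-\beta^{d+1}q^2}\qquad(1\le j\le d).$$
Hence $U_j>\beta U_{j+1}$ for $1\le j<d$, and $U_0>\beta U_0$. These inequalities say that opening is strictly better than shutting. Fix $\gamma>0$ so that $\rho$ is slightly below $\rho^*$. Then the actions of $\pi^0$ are strictly optimal at this level.

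*Step 2: $x\le d-3$.* Whether the $n$th trial is safe depends only on enough failures having been observed. By induction on $n$, opening whenever it is safe makes every trial as early as possible. Jobs $1,\dots,d-2$ are admitted while the observed level is at most $d-3$, so $\pi^0$ admits each of them as early as any safe policy can.

Forgoing a safe opening delays job $x+1$ if all pending trials fail and the next one succeeds. This loses at least $H(1-\beta)\lambda q^d$, while the gain on jobs $d-1$ and $d$ is at most $1+\gamma$. Fix $H$ so large that the loss exceeds the gain. Then $\pi^0$ is optimal among safe policies, with strictly optimal actions for $x\le d-2$. Its value does not depend on $\Gamma$.

*Step 3: unsafe openings.* We check that the value of $\pi^0$ satisfies the unrestricted Bellman equation. For $1\le x\le d-2$, an unsafe opening admits job $d+1$ with probability at least $\lambda(\lambda q)^d$, and the remaining positive rewards total at most $dH$. So it is strictly worse than shutting once $\Gamma$ exceeds a bound independent of $f_1$.

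At $x=0$ the only unsafe opening is in $s^*$. Its gain over shutting is $\alpha f_1-\lambda^{d+1}\Gamma+\kappa$, where $\alpha$ and $\kappa$ do not depend on $f_1$ or $\Gamma$. To find $\alpha$, condition on the failure of all $d$ pending trials. Let $\tau$ be the expected discount factor at the first success under $\pi^0$. Since $\pi^0$ starts by shutting, $\tau\le\beta\lambda/(1-\beta q)$. Therefore
$$\alpha=q^d(\lambda+\beta q\tau-\tau)\ge q^d\lambda(1-\beta)>0 .$$
Take $f_1$ large and $\Gamma=(\alpha f_1+\kappa)/\lambda^{d+1}$. Then both actions are optimal in $s^*$. In the finitely many other states with $x\le d-2$, the action of $\pi^0$ is strictly optimal, and remains so near $\nu_0$. □

*Proof of Theorem 2.* Take $\mu=0$, take $\lambda,\beta$ from Lemma 2, and take $c,\nu_0$ from Lemma 3. The two policies have equal costs at $\nu_0$. By (2) and Lemma 2, $\pi^1$ is strictly cheaper from $s^*$ below $\nu_0$ and strictly dearer above it. By Lemma 3, $\delta_\nu(s^*)<0<\delta_{\nu'}(s^*)$ for some $0<\nu<\nu_0<\nu'$. Since $c$ grows at most linearly, $\delta$ is continuous in $\mu$. Both inequalities therefore persist for small $\mu>0$. □

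### 5.2 Arrivals Observed without Delay

The counterexample uses the gatekeeper's uncertainty about which openings admitted a job. Suppose instead that $A_0,\dots,A_{t-1}$ are known at time $t$, while queue lengths are still $d$ periods old. The word $w$ then records admissions, and Lemma 1 holds with the same proof. For $I=\infty$ and $\lambda=1$ this is the original model.

**Theorem 3.** *If $I=\infty$ and past arrivals are observed without delay, problem (2) is indexable for every $d\ge1$.*

The proof is a lattice argument in the manner of Topkis (1978). Working with cumulative quantities follows Zipkin's (2008) treatment of lost-sales inventories with lead times.

*Proof.* Reveal to the gatekeeper at time $t$ also the $B_i$ with $i<t-d$. This changes neither optimal costs nor optimal actions, and all policies now have the same information.

Suppose that $\nu<\nu'$ and that, from the same state, an optimal policy for $\nu$ starts by opening while one for $\nu'$ starts by shutting. Let $M$ and $M'$ be their cumulative admissions. Then $M\vee M'$ and $M\wedge M'$ also come from admissible policies. If $M_{t-1}\ne M'_{t-1}$, they copy the actions of the leading and the lagging policy, respectively. Otherwise they use $u_t\vee u'_t$ and $u_t\wedge u_t'$.

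Unrolling (1) gives $X_{t+1}=M_t-R_t(M)$, where
$$R_t(M)=\min\Big\{\sum_{i=0}^tB_i-X_0,\ \min_{0\le j\le t}\Big(M_j+\sum_{i=j+1}^tB_i\Big)\Big\}.$$
Write $R=R_t(M)$ and $R'=R_t(M')$. Then $R_t(M\wedge M')=R\wedge R'$ and $R_t(M\vee M')\ge R\vee R'$. Since $c$ is nondecreasing and convex, the holding costs of the two new policies at time $t+1$ sum to at most
$$c\big((M_t\vee M_t')-(R\vee R')\big)+c\big((M_t\wedge M_t')-(R\wedge R')\big)\le c(M_t-R)+c(M'_t-R').$$

Use $M\wedge M'$ at $\nu$ and $M\vee M'$ at $\nu'$. By (2), the sum of the two costs falls by at least
$$(\nu'-\nu)(1-\beta)\,\mathbb E\sum_t\beta^t(M_t-M_t')^+\ge(\nu'-\nu)(1-\beta)\lambda>0 .$$
This contradicts optimality, and Lemma 1(iii) applies. □

## 6 Conclusions

Indexability survives a second period of delay, and for $\lambda<1$ so does linear-time computation of the indices. The index rule of Jacko and Niño-Mora (2008) for routing to parallel queues is therefore well defined for $d=2$, where it remains a heuristic. From three periods on, further assumptions are needed, and Theorem 3 supplies one sufficient set.

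The costs in Theorem 2 are not linear. We do not know whether linear holding costs ensure indexability for $d\ge3$.

## A Two-Period Delay: Analysis of Action-Differences

We prove Proposition 2 under its assumptions. Until subsection A.4 we take $\nu\ge0$. The plan is to show that a weak monotonicity property of the value function implies its own strict version, and so cannot be lost as $\nu$ increases.

### A.1 Preliminaries

For a function $f$ on $\{0,\dots,I\}$, let $\Delta f(x)=f(x+1)-f(x)$, with $\Delta f(-1)=0$, and let $\phi(f)=\min\{f,0\}$. Define the arrival and service operators
$$Pf(x)=qf(x)+\lambda f(\min\{x+1,I\}),\qquad Sf(x)=mf(x)+\mu f((x-1)^+).$$
For $x<I$, direct calculation gives
$$SPf(x)=PSf(x)+\lambda\mu\,\Delta f(0)\mathbf 1\{x=0\},\qquad \Delta Sf(x)=m\Delta f(x)+\mu\Delta f(x-1). \tag{7}$$
Put $J_f=\phi(Pf)-P\phi(f)$. Then $J_f(x)=0$ unless $x<I$ and $f(x)f(x+1)<0$, in which case
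$$J_f(x)=\min\{q|f(x)|,\ \lambda|f(x+1)|\}\le q\lambda|\Delta f(x)|. \tag{8}$$

Let $V_{ij}(x)$ be the optimal cost from $(x,ij)$. The Bellman equation is
$$V_{ij}=c-\nu\lambda i\,\mathbf 1\{x<I\}+\beta\min_{u}P^iSV_{ju}. \tag{9}$$
Value iteration shows that each $V_{ij}$ is nondecreasing. Set
$$D=V_{01}-V_{00},\qquad L=V_{10}-V_{00},\qquad y=SD,\qquad z=S(V_{11}-V_{10}).$$
The values of $\delta_\nu/\beta$ at $(x,00),(x,10),(x,01),(x,11)$ are $y(x),Py(x),z(x),Pz(x)$, respectively. Finally, set
$$g=S(PD-\beta J_y),\qquad \Psi=y^++\phi(z),\qquad N=\phi(z)-\phi(Py)+\beta SJ_y .$$

**Lemma A1.**

(i) *$z=g+\beta SJ_z$. In particular $z\ge g$, and $z$ and $g$ have the same sign at every point.*

(ii) *On $\{0,\dots,I-1\}$ there is a strictly increasing $F$ such that*
$$L=F+D-\beta N,\qquad D=\beta SF+\beta(\Psi-\beta SN). \tag{10}$$

(iii) *If $y(I)\ge0$ and $z(I)\ge0$, then*
$$D(I)-\mu D(I-1)=\beta\mu\big[\mu\Delta L(I-2)+\phi(y(I-1))-\phi(z(I-1))\big]. \tag{11}$$

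*Proof.* Write $y_0=y$ and $y_1=z$. The minimum in (9) equals $P^iSV_{j0}+\phi(P^iy_j)$. Hence
$$V_{1j}-PV_{0j}=c-Pc-\nu\lambda\mathbf 1\{x<I\}+\beta J_{y_j}, \tag{12}$$
$$D=\beta SL+\beta\big(\phi(z)-\phi(y)\big). \tag{13}$$

(i) Subtract the two instances of (12) and apply $S$. The signs agree because $0\le SJ_z\le|z|$ by (8), and $\beta<1$.

(ii) For $x<I$, (9) gives $L=-\nu\lambda+\beta(PS-S)V_{00}+\beta(\phi(Py)-\phi(y))$. Also, (12) gives $PV_{00}-V_{00}=L+\lambda\Delta c+\nu\lambda-\beta J_y$. With (7), these yield
$$L=F+\beta SL-\beta^2SJ_y+\beta\big(\phi(Py)-\phi(y)\big),$$
where
$$F=-(1-\beta)\nu\lambda+\beta\lambda S\Delta c-\beta\lambda\mu\,\Delta V_{00}(0)\mathbf 1\{x=0\}.$$
This $F$ is strictly increasing, since $\Delta c$ is strictly increasing and $\Delta V_{00}(0)\ge0$. Eliminating $\beta SL$ by (13) gives the first identity. Substituting that identity into (13) gives the second.

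(iii) Use (13) at $I$ and at $I-1$, together with $L(I)=0$. □

### A.2 Consequences of Weak Monotonicity

Consider the property
$$\Delta D(x)\ge0\quad(0\le x\le I-2),\qquad D(I)\ge\mu\,D(I-1)^+ . \tag{M}$$
Let (M+) denote the same property with all inequalities strict. Throughout this subsection we assume (M).

Put $y(I+1)=D(I)$, leaving the definitions of $P$ and $J$ unchanged. By (7) for $x<I$, and directly for $x=I$,
$$g(x)=qy(x)+\lambda y(x+1)-\beta SJ_y(x)+\lambda\mu\,\Delta D(0)\mathbf 1\{x=0\}. \tag{14}$$
By (M), $y$ is nondecreasing on $\{0,\dots,I-1\}$. Moreover,
$$y(I)\ge\mu D(I-1)\ge\mu y(I-1),\qquad \mu y(I)\le(\mu m+\mu)D(I)\le y(I+1).$$

Let $K\le I+1$ be the first point with $y(K)\ge0$. Then $y$ is negative and nondecreasing below $K$, and
$$y(x+1)\ge\mu y(x)\ge0\qquad(K\le x\le I). \tag{15}$$
Under (M+), the first inequality in (15) is strict.

Write $b=y(K)$ and, if $K\ge1$, $a=-y(K-1)$. Let $\theta=\min\{qa,\lambda b\}$ if $1\le K\le I$, and $\theta=0$ otherwise. By (8), $SJ_y$ is at most $\theta$ at $K-1$, equals $\mu\theta$ at $K$, and vanishes elsewhere.

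**Lemma A2.**

(i) *$g(x)\ge qy(x)\ge0$ for $K\le x\le I$. Under (M+), the first inequality is strict.*

(ii) *$\phi(z)$ is nondecreasing. Under (M+), $z(x)\ge0$ implies $z(x+1)>0$ for $x<I$.*

*Proof.* (i) Combine (14), (15) and $\theta\le\lambda b$.

(ii) We first show that $g(x+1)\ge\phi(g(x))$ for $x<I$, with strict inequality under (M+) when $g(x)\ge0$. For $x\ge K-1$ this follows from (i).

For $1\le x\le K-2$, (14) gives $g(x)\le y(x+1)<0$ and $g(x+1)\ge y(x+1)$. When $x+1=K-1$, the latter holds because $g(K-1)\ge-qa+\lambda b-\theta\ge-a$.

It remains to treat $x=0$ with $K\ge2$. Here $g(0)=PD(0)$ and $g(1)=\mu g(0)+mh$, where $h=PD(1)-\beta J_y(1)$.

- If $D(2)\ge D(1)$, then (8) gives $J_y(1)\le q\lambda\Delta y(1)\le q\Delta D(0)+\lambda\Delta D(1)=PD(1)-g(0)$. So $h\ge g(0)$, strictly under (M+).
- Otherwise, (M) forces $I=2$ and $D(1)>0$. As $y(1)<0$, we have $J_y(1)\le-qy(1)\le-q\mu D(0)$. So $h\ge qD(1)+\lambda\mu D(1)+q\mu D(0)>\mu g(0)$.

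In both cases the claim follows.

Thus $\phi(g)$ is nondecreasing. If $z(x+1)<0$, then by Lemma A1(i) both $g$ and $z$ are negative on $\{0,\dots,x+1\}$. Hence $SJ_z(x)=0$, and $z(x)=g(x)\le g(x+1)\le z(x+1)$. The strict statement passes from $g$ to $z$ because their signs agree. □

**Lemma A3.** *On $\{0,\dots,I-1\}$ the following hold.*

(i) *$N\ge0$, and $N(x)=\beta\mu\theta\,\mathbf 1\{x=K\}$ for $x\ge K$.*

(ii) *$\Psi$ and $\Psi-N$ are nondecreasing.*

(iii) *$N(K-1)\le b-\phi(z(K-1))$ if $2\le K\le I$.*

(iv) *$N(x)\le\Delta\Psi(x)$ if $1\le x\le I-2$ and $x\ne K$.*

*Proof.* (i) By (14), $z\ge g\ge Py-\beta SJ_y$, which gives $N\ge0$. For $x\ge K$, both $z(x)$ and $Py(x)$ are nonnegative.

(ii) Both summands of $\Psi$ are nondecreasing. Next, $\Psi-N=y^++\phi(Py)-\beta SJ_y$. For $x\le K-2$ this equals $Py(x)$, which is nondecreasing and at most $-a$. At $K-1$ it lies in $[-qa,0]$, because $\phi(Py(K-1))=\theta-qa$. At $K$ it lies in $[0,b]$, and beyond $K$ it equals $y$.

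(iii) For $1\le x<I$, Lemma A1(i) and (14) give $z=Py-\beta SJ_y+\beta SJ_z$. Hence
$$N=(Py)^+-z^++\beta SJ_z\le(Py)^+-\phi(z). \tag{16}$$
At $x=K-1$ we have $(Py)^+\le b$.

(iv) For $x>K$ use (i) and (ii). For $x=K-1$ use (iii) and $\Psi(K)=b$. For $x\le K-2$, the numbers $Py(x)$, $z(x)$ and $z(x-1)$ are negative, so (16) gives $N(x)=\beta mJ_z(x)$. This vanishes unless $z(x+1)>0$, and in that case it is at most $|z(x)|=\Delta\Psi(x)$. □

### A.3 Strict Monotonicity

**Proposition A1.** *If (M) holds and $\delta_\nu\ge0$ in at least one state, then (M+) holds.*

*Proof.* Let $\Phi=\Psi-\beta SN$. For $0\le x\le I-2$, (7) and (10) give
$$\Delta D(x)>\beta\Delta\Phi(x),\qquad \Delta\Phi(x)=\Delta\Psi(x)-\beta m\Delta N(x)-\beta\mu\Delta N(x-1).$$

*Step 1: $\Delta\Phi\ge0$.* If $x\ne K$, Lemma A3 bounds both $\Delta N(x)$ and $\Delta N(x-1)$ by $\Delta\Psi(x)\ge0$. So $\Delta\Phi(x)\ge0$. If $K=0$, then $N=0$ and there is nothing more to check.

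Let $1\le K\le I-1$. Since $\Delta\Psi(K-1)\ge b$ and $N\ge0$,
$$\Delta\Phi(K-1)\ge b-\beta mN(K)-\beta\mu N(K-1).$$
Using $N(K)\le\mu b$ and $(1+m)\mu\le1$, we obtain
$$\Delta\Phi(K-1)-\Delta N(K-1)\ge b-(1+m)N(K)\ge0 .$$
Therefore
$$\Delta D(K-1)\ge\beta\Delta N(K-1). \tag{17}$$
If also $K\le I-2$, then $\Delta\Psi(K)=\Delta y(K)\ge\mu\Delta D(K-1)$ and $\Delta N(K)\le0$. So (17) gives $\Delta\Phi(K)\ge0$. This proves $\Delta D(x)>0$ for all $0\le x\le I-2$.

*Step 2: the last inequality when $D(I-1)<0$.* If $D(I)=0$, then $y<0$ and $g\le SPD<0$ on $\{0,\dots,I\}$. This makes $\delta_\nu$ negative in every state, contrary to the assumption. So $D(I)>0$.

*Step 3: the last inequality when $D(I-1)\ge0$.* Now $y(I)\ge0$, so $K\le I$ and $z(I)\ge0$. Thus (11) applies. By (10),
$$\Delta L(I-2)>\Delta D(I-2)-\beta\Delta N(I-2). \tag{18}$$

If $K\le I-1$, the two $\phi$ terms in (11) vanish. The right side of (18) is nonnegative, by (17) if $K=I-1$ and because $N(I-1)=0$ if $K<I-1$. Hence $D(I)>\mu D(I-1)$.

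If $K=I$, then by (18) and Lemma A3(iii) the bracket in (11) exceeds
$$\mu\Delta D(I-2)+y(I-1)-N(I-1)-\phi(z(I-1))\ \ge\ D(I-1)-b\ =\ m\big(D(I-1)-D(I)\big).$$
If $D(I)=\mu D(I-1)$, the last expression would be nonnegative. The right side of (11) would then be positive while its left side is zero. So again $D(I)>\mu D(I-1)$. □

Let $\hat\nu=\inf\{\nu:\delta_\nu<0\text{ in every state}\}$. By Lemma 1, $0<\hat\nu<\infty$.

**Proposition A2.** *(M+) holds for every $\nu\in[0,\hat\nu]$.*

*Proof.* At $\nu=0$ we have $y,z>0$, so $N=0$ and $\Psi=SD$. Then (10) gives $(1-\beta m)\Delta D(x)>\beta\mu\Delta D(x-1)$ for $0\le x\le I-2$. By induction, $\Delta D>0$ there. Also $D(0)=y(0)>0$ and $\Delta L(I-2)>0$, so (11) gives the last inequality in (M+).

The set of $\nu\in[0,\hat\nu]$ at which (M) holds is therefore nonempty, and it is closed by continuity. Throughout this interval, $\delta_\nu\ge0$ in some state. By Proposition A1 the set is also open in $[0,\hat\nu]$. It is thus the whole interval, and Proposition A1 gives (M+). □

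### A.4 Proof of Proposition 2

For $\nu<0$ or $\nu>\hat\nu$, Lemma 1 shows that $\delta_\nu$ has one strict sign in all states, so the implications defining $\prec$ hold trivially. Let $\nu\in[0,\hat\nu]$, where (M+) holds.

(a) *$(x,0j)\prec(x,1j)\prec(x+1,0j)$ for $x<I$ and $j\in\{0,1\}$.* For $f=y$ and $f=z$, the inequality $f(x)\ge0$ implies $f(x+1)>0$, by (15) and Lemma A2(ii). Since $0<\lambda<1$, it follows that $f(x)\ge0$ implies $Pf(x)>0$, and that $Pf(x)\ge0$ implies $f(x+1)>0$.

(b) *$(x,00)\prec(x,01)$ for $x\le I$.* This follows from Lemma A2(i) and $z\ge g$.

(c) *$(x,10)\prec(x,11)$ for $x<I$.* Suppose $Py(x)\ge0$, so that $x\ge K-1$. If $x\ge K$, both $z(x)$ and $z(x+1)$ are positive. If $x=K-1$, then $g(x)\ge-\theta\ge-\lambda b$ and $g(K)>qb$. Hence $Pz(x)\ge Pg(x)>0$.

(d) *$(x,01)\prec(x,10)$ for $1\le x<I$.* Here $g(x)=Py(x)-\beta SJ_y(x)$. If $Py(x)<0$, then $g(x)<0$. If $Py(x)=0$, then $y(x)<0<y(x+1)$ by (a), so $J_y(x)>0$ and again $g(x)<0$. Thus $z(x)\ge0$ implies $Py(x)>0$.

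(e) *The first layers.* We have
$$g(0)=y(1)+(\lambda+\mu-1)\Delta D(0)-\beta J_y(0).$$
If $\lambda+\mu<1$, then $g(0)<y(1)$, so $(0,01)\prec(1,00)$. If $\lambda+\mu\ge1$ and $y(1)\ge0$, then (8) gives $z(0)\ge g(0)\ge(1-\beta\lambda)y(1)$. Together with (a), this yields $(0,10)\prec(0,01)$ and $(1,00)\prec(0,11)$.

Relations (a)–(e) cover every pair of states in consecutive layers of subsection 3.2. Transitivity completes the proof. □
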